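# The Cost of One-Way Flexibility in Markets for Shiftable Demand

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The flexibility market of Werner, Wierman and Low makes all loads deviate from their baselines in the same direction in each interval. We determine how much of the efficient cost saving a market with this one-way rule can guarantee, even when the operator chooses the directions optimally. The setting is a single bus with convex costs and ample generation capacity. In general, one market session guarantees nothing. With $T\ge3$ intervals and quadratic costs of common curvature, it guarantees exactly the share $\sin^2(\pi/2T)$. Repeating the market changes the picture: over all convex costs and all horizons, $k$ jointly planned sessions guarantee exactly the share
$$1-1\Big/\binom{k}{\lfloor k/2\rfloor}.$$
This constant cannot be improved even with only one renewable and one thermal generator. We also show that, if the flexibility price may take either sign, the rule can be dropped while keeping all five settlement guarantees of the original design.

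## 1 INTRODUCTION

Surplus solar energy appears around noon, while the expensive hours come in the evening. Many loads can be moved by only an hour or two, so none of them can bridge this gap alone. Together they can. One load moves from evening to late afternoon, a second makes room by moving to early afternoon, and so on. At every handover in such a relay, one load consumes more while another consumes less.

Werner, Wierman and Low [1] showed that spot pricing can penalize loads for offering flexibility, and they designed a market that removes the penalty. Their design designates each interval as *up* or *down*, and every load must respect the designation. We call this the *one-way rule*. It lets one price per interval give every deviation a nonnegative payment. It also forbids relays.

In [1], the up intervals are those with the lowest baseline price, and the resulting loss of efficiency is not bounded. One might hope to remove the loss by choosing the directions more carefully, or by running the market again with new directions. This raises two questions. *What share of the efficient saving can the best choice of directions guarantee? How quickly does that share grow with the number of sessions?*

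**Contributions.** We answer both questions exactly in the single-bus model of [1], assuming ample generation capacity.

First, we analyze one session. For general convex costs its guarantee is zero (Theorem 3.1). For $T\ge 3$ intervals and quadratic costs of common curvature, it is exactly $\sin^2(\pi/2T)$. If directions must follow a threshold on the baseline price, it falls to exactly $1/\binom{T+1}{3}$ (Theorem 3.2).

Second, we analyze $k$ jointly planned sessions. Our main result, Theorem 4.2, shows that their guarantee over all convex costs and horizons is $1-1/\binom{k}{\lfloor k/2\rfloor}$. For $k=1,\dots,5$ this is $0,\frac12,\frac23,\frac56,\frac9{10}$. The examples that show optimality are curtailment problems whose efficient dispatch satisfies the aggregate constraints of [1]. The loss is therefore due to the one-way rule alone.

Third, we characterize the aggregate shifts that a uniform flexibility price of unrestricted sign can settle (Theorem 4.3). They include every shift allowed by the aggregate constraints of [1].

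Finally, Section 5 works through a stylized day on which one session obtains at most 1.8% of the efficient saving and two sessions obtain at least 75%.

**Related work.** Our results draw on three lines of work: markets for shiftable demand, directed cuts, and extremal set theory.

The closest market model is [1]. Zhang and Zavala [2] represent load shifts as flows on virtual links, a view that we adopt. Bitar and Xu [3] price deferrable demand by deadline. Brenner and coauthors [4, 5] study the efficiency lost when a flexible load anticipates prices. The loss studied here arises with truthful bids, and we know of no earlier bound on it.

If prices do not respond to demand and each load moves between two intervals, the best single session is a maximum directed cut in an acyclic digraph. The worst-case share for that problem is asymptotically $1/4$, by Alon et al. [6]. Ai et al. [7] refine the weighted bounds. These results count the weight of the selected arcs. Convex costs also require control of the net flow at every vertex, which Lemma 4.1 provides. Its proof combines Gale's theorem [8] with the folklore observation that a maximum cut contains at least half of every cut. The single-session bound also uses the discrete Wirtinger inequality [9].

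Covering a properly colored digraph by directed cuts, using an antichain of sets, is classical [10]. For the matching upper bound we use the probabilistic Sperner inequality [11, 12] and a multiscale averaging argument of the kind used for maximum acyclic subgraph [13].

## 2 MARKET MODEL

### 2.1 Market participants

There are $T$ intervals. Generators have capacity limits and continuous, convex, nondecreasing costs that vanish at zero and are separable over time. Let $C_t(x)$ be the least cost of producing $x$ in interval $t$. This function is convex. The energy price is its left derivative, as in [1].

Load $j$ has a baseline $d_j^0$ and bounds $0\le\underline d_j\le d_j^0\le\overline d_j$. Its feasible shifts are
$$\mathcal F_j=\{\Delta\in\mathbb R^T:\ \underline d_j\le d_j^0+\Delta\le\overline d_j,\ \ \mathbf 1^\top\Delta=0\}.$$
Bids are taken as given. We assume that total demand is positive and below generation capacity for all feasible shifts.

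A *dispatch* chooses $\Delta_j\in\mathcal F_j$ for each $j$. Write $x^0=\sum_jd_j^0$ and $z=\sum_j\Delta_j$. The *saving* is
$$G(z)=\sum_t\big(C_t(x_t^0)-C_t(x_t^0+z_t)\big).$$
It is concave, and $G(0)=0$. Its maximum over dispatches is $G^*$. The price vectors at $x^0$ and $x^0+z$ are $\lambda^0$ and $\tilde\lambda$.

Our examples use *arc loads*. An arc load $s\to t$ of size $c$ has baseline $c$ in interval $s$ and can move any part of it to $t$. It consumes nothing elsewhere. Every example also has a positive inflexible load.

### 2.2 Market mechanism

A family of shifts is *one-way* for $U\subseteq\{1,\dots,T\}$ if, for all $j$,
$$\Delta_{j,t}\ge0\quad(t\in U),\qquad \Delta_{j,t}\le0\quad(t\notin U).\tag{1}$$

Let $U_0$ be the set of intervals with the lowest baseline price. For $t\in U_0$, let $P_t^{\rm cap}$ be the largest demand that can be served at that price. Define the convex set
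$$Z=\{z:\ 0\le z_t\le P_t^{\rm cap}-x_t^0\ \ (t\in U_0),\quad z_t\le0\ \ (t\notin U_0)\}.$$
The mechanism of [1] maximizes $G$ subject to $z\in Z$ and to (1) with $U=U_0$.

Generators are paid $\tilde\lambda$. Load $j$ pays $\lambda^{0\top}(d_j^0+\Delta_j)-\kappa^\top\Delta_j$, where $\kappa$ is a uniform flexibility price. The guarantees in [1, Theorem 4.3] are as follows.

- **(P1)** The market clears.
- **(P2)** The operator breaks even.
- **(P3)** Each generator's output maximizes its profit at $\tilde\lambda$, and this profit is nonnegative.
- **(P4)** No load pays more than its baseline bill.
- **(P5)** Each unmoved load pays at least what it would pay at $\tilde\lambda$. The moved loads together pay at most what they would pay at $\tilde\lambda$.

The price in [1] also obeys a *sign condition*: $\kappa_t\ge0$ in up intervals and $\kappa_t\le0$ in down intervals. With (1), this gives $\kappa_t\Delta_{j,t}\ge0$, which is used there to prove (P4).

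### 2.3 Sessions and flows

We give the operator more freedom than it has in [1].

**Definition 2.1.** A *$k$-session dispatch* has the form $\Delta_j=\Delta_j^1+\dots+\Delta_j^k$. Each family $(\Delta_j^\ell)_j$ must be one-way for some set $U_\ell$, and each partial sum $\Delta_j^1+\dots+\Delta_j^\ell$ must lie in $\mathcal F_j$. The largest saving of such a dispatch is $G_k$.

Each session thus starts from the schedules left by the preceding one. The operator plans all sessions together, and only the final schedule is produced. Intermediate schedules need not reduce cost.

A set $U$ is *price-ordered* if $\lambda_t^0\le\lambda_s^0$ whenever $t\in U$ and $s\notin U$. Let $G_{\rm ord}$ be the best saving of one session with a price-ordered set. The mechanism of [1] saves at most $G_{\rm ord}$, and $G_{\rm ord}\le G_1\le G_2\le\dots\le G^*$.

A *flow* $f$ assigns a number $f_{st}\ge0$ to each ordered pair of distinct intervals, called an arc. Its net inflow is $(\partial f)_t=\sum_s(f_{st}-f_{ts})$.

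**Lemma 2.2.** *Every dispatch with aggregate $z$ has a flow $f$ with $\partial f=z$ and the following property. Each flow $g\le f$ determines a dispatch with aggregate $\partial g$, which depends linearly on $g$. If $g$ uses only arcs from $U^c$ to $U$, that dispatch is one-way for $U$.*

*Proof.* Write $\Delta^\pm$ for positive and negative parts. For each moved load, put
$$f^j_{st}=\Delta_{j,s}^-\Delta_{j,t}^+\Big/\sum_u\Delta_{j,u}^+,$$
and let $f=\sum_jf^j$. Then $\partial f^j=\Delta_j$. Given $g\le f$, put $g^j_{st}=f^j_{st}g_{st}/f_{st}$, with $0/0=0$.

No interval both sends and receives in $f^j$. Each coordinate of $\partial g^j$ therefore lies between $0$ and the corresponding coordinate of $\Delta_j$. The coordinates sum to zero, so $\partial g^j\in\mathcal F_j$. The remaining claims follow from the definition of $g^j$. ∎

## 3 LIMITS OF A SINGLE SESSION

### 3.1 General convex costs

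A relay of two loads already defeats every choice of directions.

**Theorem 3.1.** *For each $\eta\in[0,1]$, there is a three-interval market with $G^*=1$ and $G_1=\eta$. Its efficient saving is attained with $z\in Z$.*

*Proof.* Take arc loads $1\to2$ and $2\to3$ of size one. Thermal generation is ample and has unit cost one. Free renewable generation has capacity zero in interval 1, capacity $x_2^0+\eta$ in interval 2, and ample capacity in interval 3.

If the loads move amounts $u$ and $v$, the saving is $u-(u-v-\eta)^+$. It equals one at $u=v=1$, where $z=(-1,0,1)\in Z$. Rule (1) in interval 2 forces $uv=0$, and the best saving is then $\eta$. ∎

### 3.2 Supply curves with bounded slopes

The preceding example uses a jump in the supply curve. Suppose instead that each $C_t$ is differentiable and that, for constants $0<\beta_-\le\beta_+$,
$$\beta_-(y-x)\le C_t'(y)-C_t'(x)\le\beta_+(y-x)\qquad(x\le y).\tag{2}$$
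The case $\beta_-=\beta_+$ gives quadratic costs with common curvature and arbitrary linear terms.

**Theorem 3.2.** *Let $T\ge3$, $\sigma=\sin(\pi/2T)$ and $\rho=\beta_-/\beta_+$.*

*(i) Every market satisfying (2) has*
$$G_1\ge\rho\,\sigma^2G^*,\qquad G_{\rm ord}\ge\rho\,G^*\Big/\binom{T+1}{3}.$$

*(ii) Each bound holds with equality in some market with $G^*>0$ and $C_t(x)=x^2/2$ for all $t$, so that $\rho=1$.*

*(iii) For $T\ge7$ and all $0<\beta_-\le\beta_+$, some market satisfying (2) has $G^*>0$ and $G_1\le\rho\sigma^2G^*/(1-4\sigma)$.*

*Proof.* See Appendix A. ∎

For 24 hourly intervals, $\sigma^2$ is about 0.43%. Part (iii) shows that the first bound is sharp up to a factor $1+O(1/T)$ for every slope ratio.

## 4 RECOVERING THE SAVINGS

A second session gives a guarantee that depends on neither the horizon nor the supply curves. We first describe the design, then show that its guarantee is optimal, and finally discuss payments.

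### 4.1 A market design with several sessions

The design rests on the following lemma. It discards all arcs within color classes while preserving the same fraction of the net flow at every interval.

**Lemma 4.1.** *Let $f$ be a flow and $r\ge2$ an integer. There are an $r$-coloring of the intervals and an acyclic flow $g\le f$ such that $g$ uses only arcs between different colors and*
$$\partial g=(1-1/r)\,\partial f.$$

*Proof.* Choose a coloring by $\mathbb Z_r$ that minimizes the total $f$-weight of monochromatic arcs. Fix a set $X$ of intervals. Let $a$ and $b$ be the total flow into and out of $X$.

Add one uniformly random element of $\mathbb Z_r$ to all colors in $X$. Arcs that do not cross the boundary of $X$ keep their status, and each crossing arc becomes monochromatic with probability $1/r$. By minimality, the monochromatic crossing arcs of the chosen coloring weigh at most $(a+b)/r$. Hence the arcs that enter $X$ and join different colors weigh at least
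$$a-\frac{a+b}{r}\ \ge\ \Big(1-\frac1r\Big)(a-b)\ =\ \Big(1-\frac1r\Big)\sum_{t\in X}(\partial f)_t.$$
The inequality uses $r\ge2$.

Gale's theorem [8] states that a zero-sum vector $y$ is the net inflow of a flow within given arc capacities if and only if, for every $X$, the capacity entering $X$ is at least $\sum_{t\in X}y_t$. Apply it with capacity $f$ on arcs between different colors and zero elsewhere. Canceling directed cycles makes the resulting flow acyclic. ∎

Let $r_k=\binom{k}{\lfloor k/2\rfloor}$. For $k\ge2$, the operator proceeds as follows.

1. Compute a target dispatch with aggregate $z^*$, and take its flow $f$ from Lemma 2.2.
2. Apply Lemma 4.1 with $r=r_k$ to obtain a coloring and a flow $g$.
3. Identify the colors with the subsets of $\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$. Write $A(t)$ for the color of $t$, and set $U_\ell=\{t:\ell\in A(t)\}$.
4. Execute each arc $s\to t$ of $g$ in one session $\ell\in A(t)\setminus A(s)$.

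Step 4 is possible because distinct sets of equal size do not contain one another.

### 4.2 Analyzing the savings

**Theorem 4.2.** *Let $k\ge1$.*

*(i) Every market of Section 2 satisfies $G_k\ge(1-1/r_k)G^*$. The same holds if both maxima are restricted to $z\in Z$.*

*(ii) For every $\varepsilon>0$, there is a market with $G^*=1$ and $G_k\le1-1/r_k+\varepsilon$. It has two generators, with unit costs zero and one, and its efficient saving is attained with $z\in Z$. Its horizon depends on $k$ and $\varepsilon$.*

*Proof.* For $k=1$, part (i) is trivial and part (ii) is Theorem 3.1. Let $k\ge2$, and run the design with an optimal target.

Session $\ell$ uses only arcs from $U_\ell^c$ to $U_\ell$. After any number of sessions, the flow executed so far is at most $f$. Lemma 2.2 therefore gives a $k$-session dispatch with aggregate $(1-1/r_k)z^*$. Concavity and $G(0)=0$ give
$$G\big((1-1/r_k)z^*\big)\ge(1-1/r_k)G(z^*).$$
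If $z^*\in Z$, the scaled vector is also in $Z$. This proves (i). Part (ii) is proved in Appendix C. ∎

The upper bounds in Theorems 3.1, 3.2 and 4.2 concern feasibility alone. No choice of payments can overcome them.

### 4.3 Pricing the dispatch

Define the reduction in the total payment to generators by
$$W=\lambda^{0\top}x^0-\tilde\lambda^\top(x^0+z).$$
Properties (P2) and (P4) force $W\ge0$. Without the sign condition, this is the only obstacle to settling an aggregate shift.

**Theorem 4.3.** *Let $(\Delta_j)$ be a dispatch with aggregate $z$.*

*(i) If $W\ge0$, there are $\theta_j\in[0,1]$ with $\sum_j\theta_j\Delta_j=z$, and a uniform price $\kappa$ of unrestricted sign, for which the dispatch $(\theta_j\Delta_j)$ satisfies (P1)–(P4).*

*(ii) If $z\in Z$, then $W\ge0$, and this settlement also satisfies (P5).*

*(iii) Suppose $C_t(x)=\alpha x+\beta x^2/2$ for all $t$, with $\beta>0$. A dispatch that is optimal subject to (1), for a fixed $U$, satisfies (P1)–(P4) with a price that obeys the sign condition.*

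*Proof.* See Appendix D. ∎

Scaling individual loads preserves Definition 2.1. With $\kappa$ of unrestricted sign, $k$ sessions can therefore deliver the share $1-1/r_k$ of the best saving in $Z$ together with (P1)–(P5). Dropping the one-way rule delivers all of that saving with the same guarantees. By Theorem 3.1, this can improve on [1] by an arbitrarily large factor.

Part (iii) shows that, for identical quadratic costs, the constants in Theorem 3.2 remain exact when (P1)–(P4) and the sign condition are required.

## 5 CASE STUDY

The losses also occur with a smooth daily profile and identical shifting windows. The following stylized example can be analyzed by hand.

### 5.1 Setup

Take $T=288$ five-minute intervals and $C_t(x)=x^2/2$. Let
$$x_t^0=1+a\cos\phi_t,\qquad \phi_t=2\pi(t-\tfrac12)/T.$$
Each interval contains the baseline of one load of size $1/4$. That load may be spread over any intervals of the day at distance at most $w$. All other demand is inflexible. We consider $(w,a)=(12,0.05)$ and $(24,0.10)$, and put $\omega=\pi w/T$.

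### 5.2 Results

The best zero-sum shift flattens demand. It is $z_t^*=-a\cos\phi_t$ and saves $a^2T/4$.

To realize it, relay energy along $t,t+w,t+2w,\dots$ for each $1\le t\le w$. The required signed transfer from $t+iw$ to the next member is
$$a\sum_{l=0}^{i}\cos(\phi_t+2l\omega)=a\,\frac{\sin(\phi_t+(2i+1)\omega)-\sin(\phi_t-\omega)}{2\sin\omega}.$$
This vanishes at the last member. Since $|\phi_t-\omega|\le\omega$, its magnitude is at most $a(1+\sin\omega)/(2\sin\omega)$, which is below $1/4$ in both cases. A load that sends in both directions sends at most $a$ in total. The shift is thus feasible, and $G^*=a^2T/4$.

Now put $y_t=a\tan\omega\,|\sin\phi_t|$. For $|s-t|\le w$,
$$\lambda_s^0-\lambda_t^0=a\tan\Big(\frac{\phi_t-\phi_s}{2}\Big)(\sin\phi_s+\sin\phi_t)\le y_s+y_t.$$
In a one-way dispatch, the energy entering or leaving $t$ totals $|z_t|$. Hence
$$G(z)\le\sum_t\big(y_t|z_t|-\tfrac12z_t^2\big)\le\tfrac12\sum_ty_t^2=G^*\tan^2\omega.$$
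For $k\ge2$, the design of Section 4.1 reaches $(1-1/r_k)z^*$, which here saves $(1-r_k^{-2})G^*$.

**Table 1: Share of the efficient saving.**

| Shifting window | One session | Two sessions | Four sessions |
|---|---|---|---|
| ±1 hour | ≤ 1.8% | ≥ 75% | ≥ 97% |
| ±2 hours | ≤ 7.2% | ≥ 75% | ≥ 97% |

The one-session bound depends only on the window as a fraction of the day. It is not caused by the five-minute resolution.

## 6 CONCLUSION

The one-way rule simplifies flexibility payments but prevents loads from relaying energy. Better directions cannot repair this in the worst case. With quadratic costs of common curvature and $T\ge3$, the exact guarantee is $\sin^2(\pi/2T)$, and with general convex costs it is zero. Two jointly planned sessions guarantee one half, and the central binomial coefficient gives the exact guarantee for any number of sessions.

Two questions remain open here. Lemma 4.1 uses a maximum $r$-cut, so we have not shown that the sessions can be found in polynomial time. Our design also allows an intermediate schedule to cost more than its predecessor. It would be useful to know how many sessions are needed under (2) if each must reduce cost.

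## A PROOF OF THEOREM 3.2

We use two standard inequalities, of Wirtinger and Hardy type. Their short proof is included.

**Lemma A.1.** *Let $F_0=F_T=0$ and $D=\sum_{t=1}^T(F_t-F_{t-1})^2$. Then*
$$D\ge4\sigma^2\sum_{v=1}^{T-1}F_v^2,\qquad D\ge\sum_{v=1}^{T-1}\frac{2F_v^2}{v(T-v)}.$$

*Proof.* Let $h_0=h_T=0$, with $h_v>0$ otherwise. For $1\le v\le T-2$,
$$2F_vF_{v+1}\le\frac{h_{v+1}}{h_v}F_v^2+\frac{h_v}{h_{v+1}}F_{v+1}^2.$$
Expanding $D$ gives $D\ge\sum_vF_v^2(2h_v-h_{v-1}-h_{v+1})/h_v$. Take $h_v=\sin(\pi v/T)$ and $h_v=v(T-v)$. ∎

Condition (2) gives
$$-\lambda^{0\top}z-\tfrac{\beta_+}{2}\|z\|^2\ \le\ G(z)\ \le\ -\lambda^{0\top}z-\tfrac{\beta_-}{2}\|z\|^2.\tag{3}$$
Fix an efficient dispatch, with aggregate $z^*$ and flow $f$.

**(i) Arbitrary directions.** Apply Lemma 4.1 with $r=2$, so that $\partial g=z^*/2$. Split $g=g^1+g^2$ according to the color of the head of each arc.

Number the intervals so that all arcs of $g$ point forward. Let $F_v$ be the flow of $g$ leaving $\{1,\dots,v\}$. Then $F_0=F_T=0$ and $F_t-F_{t-1}=-z_t^*/2$.

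The inflow at $t$ is at most $F_{t-1}$, and the outflow is at most $F_t$. One of $g^1,g^2$ carries all of this inflow, and the other carries all of this outflow. Lemma A.1 yields
$$\|\partial g^1\|^2+\|\partial g^2\|^2\le2\sum_vF_v^2\le\frac{\|z^*\|^2}{8\sigma^2}.$$

Put $\theta=4\rho\sigma^2$, which is at most one because $T\ge3$. By Lemma 2.2, each of $\theta g^1$ and $\theta g^2$ gives a one-way dispatch. By (3),
$$G(\theta\,\partial g^1)+G(\theta\,\partial g^2)\ge\frac\theta2\Big(-\lambda^{0\top}z^*-\frac{\beta_+\theta}{8\sigma^2}\|z^*\|^2\Big)\ge\frac\theta2G^*,$$
since $\beta_+\theta/(8\sigma^2)=\beta_-/2$. The better dispatch saves at least $\rho\sigma^2G^*$.

**(i) Price-ordered directions.** Now number the intervals by nonincreasing baseline price. Put
$$\delta_v=\lambda_v^0-\lambda_{v+1}^0,\qquad F_v=-\sum_{t\le v}z_t^*,\qquad h_v=v(T-v).$$
Summation by parts gives $-\lambda^{0\top}z^*=\sum_v\delta_vF_v$.

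The arcs of $f$ leaving $\{1,\dots,v\}$ carry at least $F_v^+$. Scale them down to total $m_v=\rho F_v^+/h_v$, and discard all other arcs. This gives a price-ordered one-way dispatch. Each of its arcs has a price drop of at least $\delta_v$, and its aggregate has squared norm at most $2m_v^2$. Hence $G_{\rm ord}\ge\delta_vm_v-\beta_+m_v^2$.

Multiply by $h_v$ and sum. Lemma A.1 and (3) give
$$G_{\rm ord}\sum_vh_v\ge\rho\Big(\sum_v\delta_vF_v-\beta_-\sum_v\frac{F_v^2}{h_v}\Big)\ge\rho\Big(-\lambda^{0\top}z^*-\frac{\beta_-}{2}\|z^*\|^2\Big)\ge\rho G^*.$$
Finally, $\sum_vh_v=\binom{T+1}{3}$.

**(ii)** Let $c_1>\dots>c_T$ sum to zero. Take arc loads $v\to v+1$ of size $\|c\|_1$ and costs $C_t(x)=x^2/2$. Choose the inflexible load so that $x_t^0=P+c_t$ for a large constant $P$. Then $G(z)=-c^\top z-\|z\|^2/2$.

The partial sums of $c$ are nonnegative. Moving $\sum_{t\le v}c_t$ along arc $v\to v+1$ realizes $z=-c$, so $G^*=\|c\|^2/2$.

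Under (1), no two moved loads share an interval. Their savings therefore add, and load $v\to v+1$ saves at most $(c_v-c_{v+1})^2/4$.

For the first bound, take $c_t=\cos(\pi(t-\frac12)/T)$. Then $G^*=T/4$ and $c_v-c_{v+1}=2\sigma\sin(\pi v/T)$. Define
$$y_t=\frac14\Big(1-\frac{\cos((2t-1)\pi/T)}{\cos(\pi/T)}\Big).$$
For $T\ge3$ these numbers are nonnegative. They sum to $T/4$ and satisfy $y_v+y_{v+1}=\sin^2(\pi v/T)$. Every set $\mathcal M$ of pairwise disjoint arcs thus has
$$\sum_{v\in\mathcal M}\frac{(c_v-c_{v+1})^2}{4}=\sigma^2\sum_{v\in\mathcal M}(y_v+y_{v+1})\le\frac{\sigma^2T}{4}.\tag{4}$$
So $G_1\le\sigma^2G^*$, and equality follows from (i).

For the second bound, take $c_t=(T+1)/2-t$. A price-ordered set is a final segment of the horizon, so at most one load moves. Hence $G_{\rm ord}=1/4$, while $G^*=T(T^2-1)/24=\frac14\binom{T+1}{3}$.

**(iii)** Keep the cosine vector $c$, and give the arc loads size $\|c\|_1/\beta_-$. Let $\psi$ be the continuous odd function with slope $\beta_+$ on $[-\sigma/\beta_+,\sigma/\beta_+]$ and slope $\beta_-$ elsewhere. Fix the baseline and set
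$$C_t'(x)=P+c_t+\psi(x-x_t^0),$$
with $P$ large enough that marginal costs are positive.

The best move for load $v\to v+1$ alone is $(c_v-c_{v+1})/(2\beta_+)$, which lies in the central piece of $\psi$. It saves $(c_v-c_{v+1})^2/(4\beta_+)$. By (4), $G_1\le\sigma^2T/(4\beta_+)$.

On the other hand, $\int_0^u\psi\le\beta_-u^2/2+\sigma|u|$. The feasible shift $z=-c/\beta_-$ gives
$$G^*\ge\frac{\|c\|^2/2-\sigma\|c\|_1}{\beta_-}\ge\frac{T(1-4\sigma)}{4\beta_-}.$$
This is positive for $T\ge7$. Dividing the two bounds completes the proof. ∎

## B LEMMAS FOR THEOREM 4.2

Fix $k\ge2$. For distributions $\mu,\nu$ on the subsets of $\{1,\dots,k\}$, let $Q(\mu,\nu)=\Pr(Y\subseteq X)$, where $X\sim\mu$ and $Y\sim\nu$ are independent. The first lemma is known, and we recall its derivation.

**Lemma B.1 ([11, 12]).** *For every $\mu$, $Q(\mu,\mu)\ge1/r_k$.*

*Proof.* Shearer and Kleitman [12] showed that, for $k\ge2$, the subsets have two partitions into $r_k$ chains such that no two distinct sets share a chain in both partitions. See also [14, Section 4.1].

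Sum $\mu(\mathcal C)^2$ over all $2r_k$ chains $\mathcal C$. By Cauchy–Schwarz, the sum is at least $2/r_k$. By the property of the partitions, it is at most
$$2\sum_X\mu_X^2+2\sum_{Y\subsetneq X}\mu_X\mu_Y=2Q(\mu,\mu).\qquad∎$$

The next lemma gives a random forward arc whose endpoint labels behave nearly like two independent samples from a common distribution.

Let $n\ge1$ and $B=2^n$. Choose $i$ uniformly from $\{0,\dots,n-1\}$. Split $\{0,\dots,B-1\}$ into $2^i$ equal consecutive blocks, and choose one block $I$ uniformly. Independently choose $a$ uniformly from its left half and $b$ uniformly from its right half.

**Lemma B.2.** *For every labeling $A$ of $\{0,\dots,B-1\}$ by subsets of $\{1,\dots,k\}$,*
$$\Pr\big(A(b)\not\subseteq A(a)\big)\le1-\frac1{r_k}+\frac{2^{k/2}}{\sqrt n}.$$

*Proof.* Let $\mu_I\in\mathbb R^{2^k}$ be the empirical distribution of labels in $I$. Write the distributions in its two halves as $\mu_I+e_I$ and $\mu_I-e_I$. Their average squared norm is $\|\mu_I\|^2+\|e_I\|^2$.

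Squared norms of distributions lie in $[0,1]$. Telescoping over the $n$ levels therefore gives $\mathbb E\|e_I\|^2\le1/n$. It follows that $\mathbb E\|e_I\|_1\le2^{k/2}/\sqrt n$.

The total variation distance between product measures is at most the sum of the distances between their factors. With Lemma B.1, this gives
$$Q(\mu_I+e_I,\mu_I-e_I)\ge Q(\mu_I,\mu_I)-\|e_I\|_1\ge1/r_k-\|e_I\|_1.$$
Average over $I$ and take complements. ∎

## C PROOF OF THEOREM 4.2(ii)

Let $k\ge2$. Take $B=2^n$ and the random pair $(a,b)$ from Appendix B, and put $p_d=\Pr(b-a=d)$. Let $T\ge3B$.

**The market.** For all $1\le s<t\le T$ with $t-s<B$, include an arc load $s\to t$ of size $p_{t-s}/(t-s)$. Thermal generation is ample and has unit cost one. Free renewable generation has capacity zero in the first $B$ intervals, capacity $x_t^0$ for $B<t\le T-B$, and ample capacity in the last $B$ intervals. Thus, for every $v$ with $B\le v\le T-B$,
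$$G(z)=-\sum_{t\le B}z_t-\sum_{B<t\le T-B}z_t^+\ \le\ -\sum_{t\le v}z_t.\tag{5}$$
The right side is the energy moved across the gap between $v$ and $v+1$.

**The efficient saving.** Each such gap is crossed by exactly $d$ loads of length $d$, for every $d<B$. The total size of the crossing loads is $\sum_dp_d=1$, so $G^*\le1$.

Move every load fully. Each of these gaps then carries one unit, so $z_t=0$ in the middle intervals and the saving is one. Each of the first $B$ intervals sends loads of all lengths, so $z_t\le0$ there. Symmetrically, $z_t\ge0$ in the last $B$ intervals. Since $U_0=\{B+1,\dots,T\}$, we have $z\in Z$.

**The saving of $k$ sessions.** Fix a $k$-session dispatch, and put $A(t)=\{\ell:t\in U_\ell\}$. Extend $A$ arbitrarily to all integers.

All partial sums for an arc load $s\to t$ are feasible, so each session changes only the amount that it transfers from $s$ to $t$. If the final amount is positive, some session $\ell$ increases it. In that session, $t\in U_\ell$ and $s\notin U_\ell$. Hence every moved load has $A(t)\not\subseteq A(s)$.

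Sum (5) over the $T-2B+1$ gaps. A load of length $d$ crosses at most $d$ of them, so
$$(T-2B+1)\,G(z)\le\sum_{\substack{1\le s<t\le T\\A(t)\not\subseteq A(s)}}p_{t-s}.$$

Now $p_{t-s}=\sum_{u\in\mathbb Z}\Pr(u+a=s,\ u+b=t)$, and only offsets $2-B\le u\le T$ can contribute. The last displayed sum is therefore at most
$$\sum_{u=2-B}^{T}\Pr\big(A(u+b)\not\subseteq A(u+a)\big).$$
Applying Lemma B.2 at each offset gives
$$G_k\le\frac{T+B-1}{T-2B+1}\Big(1-\frac1{r_k}+\frac{2^{k/2}}{\sqrt n}\Big).$$
Choose $n$ large, and then $T$ large. ∎

**Remark.** The middle intervals need not sit exactly at renewable capacity. Giving each of them spare capacity $\eta>0$ changes every saving by at most $\eta T$.

## D PROOF OF THEOREM 4.3

Serve $x^0+z$ at least cost, which gives (P1). Since $\tilde\lambda_t$ is a subgradient of $C_t$, these outputs maximize total generator profit at $\tilde\lambda$. That problem separates by generator, and zero output earns zero. This gives (P3).

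**(i)** If $z=0$, take all $\theta_j=0$ and $\kappa=0$. Otherwise, minimize $\sum_j\theta_j$ subject to $\theta_j\in[0,1]$ and $\sum_j\theta_j\Delta_j=z$. Let $J=\{j:\theta_j>0\}$.

No convex combination of the vectors $\Delta_j$, $j\in J$, is zero. If one were, subtracting a small multiple of its coefficients from $\theta$ would contradict minimality. By strict separation, there is a vector $q$ with $q^\top\Delta_j>0$ for all $j\in J$. In particular, $q^\top z>0$. Set
$$\kappa=\lambda^0+\frac{W}{q^\top z}\,q.$$
The bill of load $j$ falls from its baseline by
$$\theta_j(\kappa-\lambda^0)^\top\Delta_j=W\,\frac{\theta_j\,q^\top\Delta_j}{q^\top z}\ge0,$$
which is (P4). These reductions sum to $W$, which is (P2).

**(ii)** If $z\in Z$, prices are unchanged on $U_0$ and do not rise elsewhere. Also $\lambda^{0\top}z\le0$, because $z$ sums to zero and is positive only in the cheapest intervals. Hence
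$$W=(\lambda^0-\tilde\lambda)^\top(x^0+z)-\lambda^{0\top}z\ge0.$$
An unmoved load pays $\lambda^{0\top}d_j^0\ge\tilde\lambda^\top d_j^0$. Subtracting these payments from the total in (P2) gives the other half of (P5).

**(iii)** If $z=0$, then (1) forces every shift to vanish, and $\kappa=0$ works. Otherwise, scaling down any one load preserves (1), so optimality gives $\tilde\lambda^\top\Delta_j\le0$. We have $\tilde\lambda=\lambda^0+\beta z$, and (1) gives $z^\top\Delta_j\ge0$. Hence $\lambda^{0\top}\Delta_j\le0$.

Since $\mathbf 1^\top z=0$, the operator's surplus before flexibility payments is
$$S=(\lambda^0-\tilde\lambda)^\top(x^0+z)=-\beta z^\top(x^0+z)=-\tilde\lambda^\top z\ge0.$$
The price $\kappa=Sz/\|z\|^2$ obeys the sign condition and pays out exactly $S$, which is (P2). Every load has $\kappa^\top\Delta_j\ge0\ge\lambda^{0\top}\Delta_j$, which is (P4). ∎
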